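# Which Parameters of a Gaussian Covariance Graph Model Have Closed-Form Maximum Likelihood Estimates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a Gaussian graphical model for marginal independence factors into ordinary regressions and further terms that are fitted iteratively. We show, for every bi-directed graph, that this reduction cannot be improved. A rational function of the covariance matrix has a maximum likelihood estimate expressible by radicals if and only if it depends on the ordinary regressions alone. The same condition characterizes the functions that take one value at all modes for almost all data. No birational change of parameters splits any of the iteratively fitted terms. For a chain of $p\ge4$ variables, every rational parameter other than the functions of the two end variances has an estimate of algebraic degree at least $5^{\lfloor p/4\rfloor}$.

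## 1 INTRODUCTION

A covariance graph model consists of the centered normal distributions whose covariances vanish at the missing edges of a bi-directed graph. Drton and Richardson (2003) fit such models by cycling through regressions on pseudo-variables, a procedure now called iterative conditional fitting (Chaudhuri et al. 2007). In their §4.2.4 they observe that two variances in their running example require no iteration, and they leave open how to exploit such shortcuts in general.

Drton and Richardson (2008) give sufficient conditions. They replace the graph by a Markov equivalent one with as few arrowheads as possible. A vertex that retains no bi-directed edge can then be fitted by a single least squares regression. In the other direction, the running example leads to a quintic equation (Drton and Richardson 2004, Drton 2006), which is not solvable by radicals (Drton 2018, Example 3.2). For linear covariance models more generally, Szatrowski (1980) and Sturmfels et al. (2020) study when the whole estimate is explicit.

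A negative result for the whole estimate does not say which shortcuts exist. A given variance, a partial correlation, or some less obvious combination of parameters could still be available in closed form. To rule this out one has to treat all functions of the covariance matrix at once. This article does so, and finds that the known shortcuts are the only ones.

Section 2 reviews the reduction and states the results. Section 3 studies data for which several solutions of the likelihood equations coalesce, and Section 4 derives from such data the constraints on a closed-form parameter. The theorems are proved in Section 5 and illustrated in Section 6. Section 7 lists open questions.

## 2 COVARIANCE GRAPH MODELS

### 2.1 THE LIKELIHOOD EQUATIONS

Let $G$ be a bi-directed graph on $V$. Let $L$ be the space of complex symmetric $V\times V$ matrices that vanish at all pairs of distinct non-adjacent vertices, and let $L^\perp$ consist of the symmetric matrices supported on those pairs. Write $\Pi$ for the projection onto $L$, and $E_{ij}=e_ie_j'+e_je_i'$. The parameter space $\mathbf P(G)$ consists of the real positive definite matrices in $L$. For a positive definite empirical covariance matrix $S$, a maximum likelihood (ML) estimate $\hat\Sigma$ minimizes
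$$f_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(KS),\qquad K=\Sigma^{-1},$$
over $\mathbf P(G)$.

The likelihood equations say that $M=KSK-K$ lies in $L^\perp$. Their complex solutions therefore form the fiber over $S$ of the map
$$\pi(\Sigma,M)=\Sigma+\Sigma M\Sigma\quad\text{on}\quad X=\{(\Sigma,M)\in L\times L^\perp\mid\det\Sigma\ne0\}.\tag{1}$$
The Hessian of $f_S$ at a solution is the bilinear form
$$h(A_1,A_2)=\operatorname{tr}(KA_1KA_2)+2\operatorname{tr}(A_1KA_2M),\qquad A_1,A_2\in L.\tag{2}$$
Up to a nowhere vanishing factor, the Jacobian determinant of $\pi$ is $\det h$. At $\Sigma=I$ we have $S=I+M$, and $h$ is represented by the operator
$$H(A)=A+\Pi(MA+AM).\tag{3}$$
This operator fixes diagonal matrices. If $\Sigma$ leaves $I$ in direction $C$ while $M$ stays fixed, then $h(A_1,A_2)$ has derivative
$$-\operatorname{tr}\{C(A_1SA_2+A_2SA_1)\}.\tag{4}$$

A *parameter* is a rational function $\varphi$ of $\Sigma\in L$, and a *branch* is a local holomorphic inverse of $\pi$. Since $X$ is irreducible, the compositions of $\varphi$ with the branches are the roots of one irreducible polynomial over the field $\mathbb C(S)$. We denote its degree by $\deg\varphi$ and its Galois group by $\operatorname{Gal}(\varphi)$. If analytic continuation along a group of loops permutes some of these roots, then the resulting permutation group is a subquotient of $\operatorname{Gal}(\varphi)$; compare Harris (1979).

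We say that $\varphi$ has a *closed-form estimate* if, on some set of positive definite $S$ of positive Lebesgue measure, $\varphi(\hat\Sigma)$ is given by a finite expression in constants, the entries of $S$, arithmetic operations and radicals. Such a set is Zariski dense, so $\operatorname{Gal}(\varphi)$ must then be solvable.

### 2.2 THE KNOWN FACTORIZATION

We recall the construction of Drton and Richardson (2008, §§4–5). Let $\operatorname{Bd}(i)$ consist of $i$ and its neighbors. Order the vertices so that $i$ precedes $j$ whenever $\operatorname{Bd}(i)\subsetneq\operatorname{Bd}(j)$. Write $i\to j$, and call $i$ a *parent* of $j$, if $i$ precedes $j$ and $\operatorname{Bd}(i)\subseteq\operatorname{Bd}(j)$. Call an edge $i\leftrightarrow j$ *essential* if neither of $\operatorname{Bd}(i),\operatorname{Bd}(j)$ contains the other. A *district* is a connected component, with at least two vertices, of the graph of essential edges.

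Let row $j$ of $B$ hold the coefficients of the regression of variable $j$ on its parents, and put
$$\Omega=(I-B)\Sigma(I-B)'.$$
The relation $\to$ is transitive, and congruence by $I-B$ or its inverse preserves $L$ (compare Draisma et al. 2013). It follows that $\Omega$ is supported on the diagonal and the essential edges, and that $(B,\Omega)$ is a birational reparametrization. On $\mathbf P(G)$ it is analytic with analytic inverse, and the only further constraint is that $\Omega$ be positive definite.

For a district $D$, let $\theta_D$ comprise $\Omega_{D,D}$ and the rows of $B$ indexed by $D$. Let $\theta_0$ comprise the regression coefficients and residual variances of the vertices outside all districts. Then
$$f_S=f_{S,0}(\theta_0)+\sum_D f_{S,D}(\theta_D).\tag{5}$$
The first term is minimized by ordinary least squares, so $\hat\theta_0$ is rational in $S$ and is the same at all modes. We say that $\varphi$ *depends on* $D$ if $\partial\varphi/\partial\theta_D$ is not identically zero.

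### 2.3 LIMITS TO FURTHER REDUCTION

**Theorem 1** *For every bi-directed graph and every parameter $\varphi$, the following are equivalent:*

*(i) $\varphi$ is a function of $\theta_0$;*

*(ii) $\varphi$ has a closed-form estimate;*

*(iii) for almost every positive definite $S$, $\varphi$ takes the same value at all local maxima of the likelihood.*

*The equivalence of (i) and (iii) also holds for real analytic functions $\varphi$ on $\mathbf P(G)$.*

**Theorem 2** *Let $(\xi_1,\xi_2)$ be a birational reparametrization, not depending on $S$, in which every $f_S$ is locally a function of $\xi_1$ plus a function of $\xi_2$. Then for each district $D$, one of the vectors $\xi_1,\xi_2$ does not depend on $D$.*

For a quantitative statement we need two more notions. A *quartet* is an induced subgraph
$$1\leftrightarrow3\leftrightarrow4\leftrightarrow2,$$
either without the edge $1\leftrightarrow2$ (a *path*) or with it (a *cycle*). An edge is essential exactly when it is the middle edge $3\leftrightarrow4$ of a quartet. A quartet *belongs to* the district containing its middle edge.

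Following Gallai (1967), link two edges $u\leftrightarrow v$ and $u\leftrightarrow w$ if $v$ and $w$ are distinct and not adjacent. The equivalence relation $\equiv$ generated by these links divides the edges into *classes*. All edges of a quartet lie in one class.

**Theorem 3** *Suppose there are $m$ vertex-disjoint quartets, each belonging to a district on which the parameter $\varphi$ depends.*

*(a) Then $\deg\varphi\ge5^m$, and the product of alternating groups $\mathfrak A_5^m$ is a subquotient of $\operatorname{Gal}(\varphi)$.*

*(b) Suppose in addition that $m\ge2$, that the quartets are paths lying in one class, and that no edge joins two of them. Then the symmetric group $\mathfrak S_{3^m}$ is a subquotient of $\operatorname{Gal}(\varphi)$. Hence $\varphi$ has no closed-form estimate even if roots of arbitrary polynomials of degree less than $3^m$ are admitted along with radicals.*

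## 3 COALESCING SOLUTIONS

### 3.1 THE IDEA

A closed-form parameter must take the same value on solutions that are permuted by $\mathfrak A_5$. Suppose $\Sigma$ and $\tilde\Sigma$ are two such solutions. By (1), the data can be changed in many directions without moving $\tilde\Sigma$. These changes do move $\Sigma$, and so they produce vector fields along which the parameter is constant. We will find enough such fields to span all directions of $\theta_D$. Since spanning is an open condition, it suffices to compute at $\Sigma=I$.

### 3.2 SIMPLE POINTS

We use standard facts on finite holomorphic maps; see Arnold et al. (1985). Let $x=(\Sigma,M)$ be isolated in its fiber. Then $\pi$ maps a connected neighborhood of $x$ onto a ball, and it is a covering off a hypersurface. The number of sheets, or *local branches*, is the *multiplicity* of $x$. It equals the multiplicity of $\Sigma$ as a critical point of $f_{\pi(x)}$. The covering is connected, so its monodromy group is transitive.

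A function meromorphic near $\Sigma$ is *single-valued at* $x$ if it gives the same germ on all local branches. Let $R=\{\det h=0\}\subset X$. Call $x\in R$ *simple* if it has multiplicity two or three and the differential of $\det h$ is nonzero at $x$. A simple point lies on only one irreducible component of $R$.

**Lemma 4** *Let $x$ be simple.*

*(a) A function that agrees on two local branches at $x$ is single-valued at $x$. If $x$ has multiplicity three, its local monodromy group is $\mathfrak S_3$.*

*(b) If $\varphi$ is single-valued at $x$, then $d\varphi$ vanishes on $\ker h$ at all nearby points of $R$ where $\varphi$ is holomorphic.*

*(c) A parameter that is single-valued at $x$ is single-valued at every simple point of the same component of $R$.*

*Proof.* Agreement of germs is an equivalence relation invariant under a transitive group of prime degree. This gives the first claim in (a).

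Since $\pi$ is finite near $x$, the component has a dense Zariski open subset $R^\circ$ on which $d(\det h)\neq0$ and $\pi|_R$ is an immersion. At a point of $R^\circ$, suitable local coordinates make $\pi$ the fold $(z_1^2,z_2,\dots)$. A fold near $x$ contributes a transposition, which completes (a).

By (a), $\varphi$ is single-valued at $x$ exactly when it is even in $z_1$ at the nearby folds. Evenness gives (b) on $R^\circ$, and continuity gives the rest. By the identity theorem, evenness is an open and closed condition on the connected set $R^\circ$, which proves (c). ∎

### 3.3 AN EXAMPLE

Let $G$ itself be a quartet, and take $\Sigma=I$ and $M=aE_{14}+bE_{23}$. For the path, $H$ acts on $E_{13},E_{34},E_{24}$ by the matrix
$$\begin{pmatrix}1&a&0\\a&1&b\\0&b&1\end{pmatrix}.$$
For the cycle, put $u_\pm=(e_1\pm e_4)/\sqrt2$ and $v_\pm=(e_2\pm e_3)/\sqrt2$. The four matrices $uv'+vu'$ with $u\in\{u_\pm\}$ and $v\in\{v_\pm\}$ are eigenvectors of $H$, with eigenvalues $1\pm a\pm b$.

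Let $\mathcal C$ be the irreducible complex curve $a^2+b^2=1$ for the path, and $a+b=-1$ for the cycle. The *arc* is its real part with $a,b<0$. On the arc, $S=I+M$ is positive definite and $H$ is positive semidefinite. The kernel of $H$ is spanned by
$$U=-aE_{13}+E_{34}-bE_{24}\ \ \text{(path)},\qquad U=u_+v_+'+v_+u_+'\ \ \text{(cycle)}.\tag{6}$$
In both cases $U$ has zero diagonal and is positive at every edge.

**Lemma 5** *(a) On the arc, $(I,M)$ is a simple point of multiplicity three.*

*(b) For $(a,b)$ on the arc and small $\varepsilon>0$, the three nearby solutions for $S=I+(1+\varepsilon)M$ are $I$ and two local maxima $\Sigma^\pm$ of the likelihood. All three have nondegenerate Hessian. The entries of $\Sigma^+$ satisfy $\sigma_{13}\sigma_{34}\ne0$, and for the cycle also $\sigma_{12}\sigma_{24}=\sigma_{13}\sigma_{34}$.*

*(c) On some open subset of $X$, the map $\pi$ is a connected five-sheeted covering whose monodromy group contains $\mathfrak A_5$. For all $(a,b)$ in a nonempty open subset of $\mathcal C$, the point $(I,M)$ has multiplicity three and its local branches are among these sheets.*

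*Proof.* For the path, let $\beta_1,\beta_2$ be the coefficients of $1\to3$ and $2\to4$. Minimizing over $\Omega$ leaves, up to a constant, the logarithm of
$$(1+\beta_1^2)(1+\beta_2^2)-(a\beta_1+b\beta_2)^2.\tag{7}$$
On $\mathcal C$ this equals $1+(b\beta_1-a\beta_2)^2+\beta_1^2\beta_2^2$. Thus the origin has multiplicity three when $ab\ne0$, and on the arc it is a strict minimum. The critical equations of (7) are
$$\beta_1(1+\beta_2^2)=a(a\beta_1+b\beta_2),\qquad \beta_2(1+\beta_1^2)=b(a\beta_1+b\beta_2).$$
For $a,b<0$, a nonzero real solution therefore has $\sigma_{13}=\beta_1\ne0$ and $\sigma_{34}=-(a\beta_1+b\beta_2)\ne0$.

For the cycle, $f_S$ is invariant under exchanging $1$ with $4$, and $2$ with $3$. At a point of $\mathcal C$ with $ab\ne0$, the Hessian is nondegenerate on the complement of the invariant matrices. We may therefore restrict to invariant matrices. These have $\sigma_{11}=\sigma_{44}=\gamma$, $\sigma_{22}=\sigma_{33}=\delta$, and a common edge entry $t\sqrt{\gamma\delta}/2$. With $r=1-t^2$,
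$$f_S=2\log(\gamma\delta)+\log r+\frac{(1+a)/r+1-a}{\gamma}+\frac{(1+b)/r+1-b}{\delta}.$$
Eliminating $\gamma$ and $\delta$ leaves, up to a constant,
$$2\log\Big(1-\frac{1-a}2t^2\Big)+2\log\Big(1-\frac{1-b}2t^2\Big)-3\log(1-t^2).\tag{8}$$
The coefficient of $t^2$ is $1+a+b$. On $\mathcal C$ the coefficient of $t^4$ is $(1+2ab)/4$, which is positive on the arc. At a point of $\mathcal C$ with $ab=-1/2$, the coefficient of $t^6$ is $-1/8$, so the multiplicity there is five.

In both cases $\det h$ has a simple zero along the ray through $M$, which proves (a). The functions (7) and (8) are even. When $M$ is multiplied by $1+\varepsilon$, their strict minimum at the origin becomes a nondegenerate critical point that is not a minimum. Two minima split off, and the three points exhaust the multiplicity. This proves (b).

For (c), in the case of the path take all solutions for generic $S$. There are five (Drton and Richardson 2004; Drton 2006, §4). For the cycle, take the local branches at the point of multiplicity five. In either case the monodromy group is transitive, and the local branches at a triple point form an orbit of a subgroup. A subgroup of $\mathfrak S_5$ with order divisible by $15$ contains $\mathfrak A_5$. ∎

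### 3.4 EMBEDDING THE EXAMPLE

Now let $G$ be arbitrary, and let $L_4$ be the space $L$ of a quartet. A *frame* is a real $V\times4$ matrix $F$ with orthonormal columns such that $FL_4F'\subseteq L$ and $FL_4^\perp F'\subseteq L^\perp$. The map
$$(\Sigma,M)\mapsto(I+F(\Sigma-I)F',\,FMF')\tag{9}$$
sends solutions for the quartet with data $S$ to solutions for $G$ with data $I+F(S-I)F'$.

By (2), the Hessian at the image is the direct sum of the quartet's Hessian and a *transverse* part on $\{A\in L\mid F'AF=0\}$. Where the transverse part is nondegenerate, (9) preserves multiplicities. At $\Sigma=I$, in an orthonormal basis extending $F$, the transverse part is
$$h(A,A)=2\operatorname{tr}\{A_{12}'(I+M)A_{12}\}+\operatorname{tr}(A_{22}^2),\tag{10}$$
where $A_{12},A_{22}$ are the nonzero blocks of $A$. This is positive definite on the arc, so Lemma 5(a) and (b) remain true in $G$.

For a quartet belonging to $D$ we use three kinds of frame:

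1. the coordinate frame $(e_1,e_2,e_3,e_4)$;
2. the frames in which $e_3$ is replaced by a unit vector in the span of $e_3$ and $e_v$, where $v$ is a fifth vertex adjacent to $1,3,4$ but not to $2$;
3. the frames obtained from these by changing signs of columns.

The images of the points $(I,M)$ of the arc under these frames are the *cusps of $D$*.

Several disjoint quartets can be embedded at once, as diagonal blocks padded by an identity matrix. The Hessian again splits into those of the quartets and a transverse part. If no edge joins two of the quartets, then (10) still applies.

## 4 DISTRICTS

### 4.1 SPANNING A DISTRICT

**Proposition 6** *If $\varphi$ is meromorphic near $I$ and single-valued at all cusps of $D$, then $\partial\varphi/\partial\theta_D=0$ near $I$.*

*Proof.* At $I$ we have $d\Sigma=d\Omega+dB+dB'$. The directions of $\theta_D$ therefore form the space $T_D$ spanned by the $E_{ii}$ with $i\in D$, the $E_{ij}$ for essential edges in $D$, and the $E_{iv}$ with $v\to i\in D$.

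Each edge of a quartet belonging to $D$ is an essential edge of $D$ or points into $D$. For a frame of the second kind, replacing $3$ by $v$ gives another quartet belonging to $D$. Hence $\ker h\subseteq T_D$ at every cusp of $D$. The other summands in (5) thus have nondegenerate Hessians there. By the implicit function theorem, all coordinates outside $\theta_D$ are single-valued at these cusps.

Consider the germs at $I$ of holomorphic vector fields that annihilate $\varphi$ and all coordinates outside $\theta_D$. They form a Lie algebra. Let $T$ be the space of their values at $I$. It suffices to prove $T\supseteq T_D$, for then such fields span the directions of $\theta_D$ at every point near $I$.

Each cusp $(I,M)$, with kernel vector $U$, supplies two kinds of field.

*Kernel fields.* There is a holomorphic function $\tau$ with $\tau(I)=1$ and $(\Sigma,\tau(\Sigma)M)\in R$. Let $\eta(\Sigma)$ span the kernel of $h$ at that point, normalized by $\operatorname{tr}(\eta U)=\operatorname{tr}(U^2)$. By Lemma 4(b), $\eta$ belongs to the Lie algebra. In particular $U\in T$.

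*Fields from a second solution.* Fix $Z\in L^\perp$ and a small $\varepsilon>0$. For $\Sigma$ near $I$, the data $\pi(\Sigma,(1+\varepsilon)M)$ have a second solution $\tilde\Sigma$ near $\Sigma^+$. By (1), adding $t\tilde\Sigma Z\tilde\Sigma$ to the data leaves $\tilde\Sigma$ a solution. Single-valued functions agree on the two branches, so they are annihilated by the velocity of the first solution at $t=0$. Implicit differentiation gives this velocity at $\Sigma=I$:
$$H^{-1}\Pi(\Sigma^+Z\Sigma^+)\in T,\tag{11}$$
with $H$ evaluated at $(1+\varepsilon)M$.

*Step 1: edges.* Fix a quartet belonging to $D$. The vectors (6) span all its edge directions. For the path, vary $(a,b)$ along the arc. For the cycle, change signs in the frame. So $T$ contains these directions, and in particular $E_{ij}$ for every essential edge in $D$.

*Step 2: variances.* Take $Z=E_{14}$. The diagonal part of $\Sigma^+Z\Sigma^+$ is $\sigma_{13}\sigma_{34}E_{33}+\sigma_{12}\sigma_{24}E_{22}$. The operator $H$ fixes this part and preserves the span of the quartet's edges. By (11), Step 1 and Lemma 5(b), $T$ contains $E_{33}$ for the path and $E_{22}+E_{33}$ for the cycle.

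For the cycle we obtain $E_{22}-E_{33}$ from a Lie bracket. Let $C=u_+v_-'+v_-u_+'$, which lies in $T$ by Step 1. Differentiate $h(\eta,\cdot)=0$ at $I$ in direction $C$. By (3) and (4),
$$H\dot\eta=\Pi(CUS+SUC)+\dot\tau U=\tfrac12(1+b)(E_{22}-E_{33})+\dot\tau U,$$
because $CU=v_-v_+'$ and $Sv_+=(1+b)v_+$. Pairing with $U$ gives $\dot\tau=0$, and the normalization gives
$$\dot\eta=\tfrac12(1+b)(E_{22}-E_{33}).$$
Now take the kernel fields $\eta_1,\eta_2$ for two values $b_1\ne b_2$. Both equal $U$ at $I$. The bracket of a field with value $C$ and the field $\eta_1-\eta_2$ therefore has value $\tfrac12(b_1-b_2)(E_{22}-E_{33})$.

Thus $E_{33}\in T$ in both cases. Every vertex of $D$ can serve as vertex $3$ of a quartet.

*Step 3: parents.* Let $v\to3$. If $v$ is not adjacent to $4$, it can serve as vertex $1$, and Step 1 gives $E_{3v}\in T$. Otherwise $v$ lies outside the quartet, and it is not adjacent to $2$ because $\operatorname{Bd}(v)\subseteq\operatorname{Bd}(3)$. Two cases remain.

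If $v$ is not adjacent to $1$, take $Z=E_{1v}$. Then $\Pi(\Sigma^+Z\Sigma^+)=\sigma_{13}E_{3v}$ and $H(E_{3v})=E_{3v}$. So (11) gives $E_{3v}\in T$.

If $v$ is adjacent to $1$, repeat Steps 1 and 2 in the frames of the second kind. This gives $ww'\in T$ for every real $w$ in the span of $e_3$ and $e_v$. Hence $E_{3v}\in T$ again. ∎

### 4.2 CONNECTING THE CUSPS

For rational functions, the hypothesis of Proposition 6 needs to be checked at one point only.

**Proposition 7** *All cusps of a district $D$ lie on one irreducible component $R_D$ of $R$.*

*Proof.* A real analytic family of points of $R$, indexed by a connected manifold, lies in one component. This accounts for moving along the arc and for rotating the third column of a frame. It also accounts for sign changes, because the connected group of invertible complex diagonal matrices $g$ preserves $R$ through $(\Sigma,M)\mapsto(g\Sigma g,g^{-1}Mg^{-1})$. So each quartet determines one component, and it remains to compare quartets.

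*Quartets in the same class.* Let $\mathcal O$ be the orthant of real $M\in L^\perp$ that are negative at all non-adjacent pairs. By (3), the operator $\mathrm{id}-H$ acts on the edge coordinates by a symmetric matrix that is linear in $M$ and has one diagonal block for each class. For $M\in\mathcal O$, the block of the given class is nonnegative and irreducible. By the Perron–Frobenius theorem, its largest eigenvalue $\rho(M)$ is positive and simple.

The coordinate-frame cusps of quartets in this class have $M$ in the closure of $\mathcal O$. There $\rho=1$ is also simple, since $H$ is positive semidefinite of corank one. Therefore
$$M\mapsto(I,M/\rho(M))\in R\tag{12}$$
is analytic on a connected open set and passes through all these cusps.

*Quartets in different classes.* Since $D$ is connected, it suffices to treat essential edges $3\leftrightarrow4$ and $3\leftrightarrow5$ with $34\not\equiv35$. Then $4$ and $5$ are adjacent. Choose
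$$1\in\operatorname{Bd}(3)\setminus\operatorname{Bd}(4),\qquad 6\in\operatorname{Bd}(3)\setminus\operatorname{Bd}(5).$$
We have $13\equiv34$ and $36\equiv35$. As these classes differ, $1\neq6$, and the pairs $15$, $46$, $16$ are edges. Thus $\{1,4\}$ and $\{5,6\}$ are the two sides of an induced four-cycle, whose edges lie in the class of $45$.

Choose $2\in\operatorname{Bd}(4)\setminus\operatorname{Bd}(3)$. If $2$ fails to be adjacent to $5$ or to $6$, then $34\equiv24\equiv45$. The corresponding failure for a vertex of $\operatorname{Bd}(5)\setminus\operatorname{Bd}(3)$ gives $35\equiv45$. These cannot both occur. By symmetry we may assume that $5$ and $6$ are adjacent to all vertices of the quartet $Q=\{1,2,3,4\}$. Then $\tilde Q=\{6,3,5,2\}$ is a cycle with middle edge $3\leftrightarrow5$.

Take $(a,b)$ on the arc of $Q$ with $|a|<|b|$. Put $c=-1-b$ and
$$x=(I,\;aE_{14}+bE_{23}+cE_{56}).$$
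On the edges between $Q$ and $\{5,6\}$, the eigenvalues of $H$ are $1\pm a\pm c$ and $1\pm b\pm c$. Only $1+b+c$ vanishes. Directions involving further vertices are positive definite, as in (10). The kernel at $x$ is therefore spanned by the vector $U_1$ of (6) for $Q$ and by
$$U_2=E_{25}+E_{26}+E_{35}+E_{36}.$$
Moving $c$ to zero shows that $x$ lies on the component of $Q$. Moving $a$ to zero shows that it lies on the component of $\tilde Q$.

Near $x$, a Schur complement writes $\det h$ as a unit times $g_{11}g_{22}-g_{12}^2$, where $g_{rs}(x)=0$ and $dg_{rs}=d\{h(U_r,U_s)\}$ at $x$. By (2), varying $a$ changes only $g_{11}$ to first order, at rate $4(U_1^2)_{14}>0$. Varying $c$ changes only $g_{22}$, at rate $4(U_2^2)_{56}>0$. Finally let
$$C=U_1SU_2+U_2SU_1.$$
This matrix lies in $L$, and it is nonzero because $U_1SU_2=(1+b)U_1(e_2+e_3)(e_5+e_6)'$. By (4), moving $\Sigma$ in direction $C$ changes $g_{12}$ at rate $-\operatorname{tr}(C^2)\ne0$.

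Hence $g_{11},g_{22},g_{12}$ are part of a local coordinate system. The cone $g_{11}g_{22}=g_{12}^2$ is irreducible, so only one component of $R$ passes through $x$. ∎

Lemma 4(c) and Propositions 6 and 7 combine to give the following.

**Corollary 8** *A parameter that is single-valued at some simple point of $R_D$ does not depend on $D$.*

## 5 PROOFS OF THE THEOREMS

We will use the following observation twice.

**Lemma 9** *Let a product of doubly transitive groups, each on at least three points, act on the product set. If an invariant equivalence relation is not equality, then there is an index $r$ such that any two points differing only in coordinate $r$ are equivalent.*

*Proof.* Let $s$ and $t$ be equivalent with $s_r\ne t_r$. Apply an element of the $r$-th factor that fixes $s_r$ and moves $t_r$. This gives two equivalent points differing only in coordinate $r$. The group is transitive on such pairs. ∎

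### 5.1 THE DEGREE BOUND

*Proof of Theorem 3(a).* Let $X_r$ be the variety (1) for the $r$-th quartet, and embed $X_1\times\dots\times X_m$ in $X$ block-diagonally. The function $\det h$ is not identically zero on this irreducible product, since it is nonzero at $(I,0)$. The image of its zero set therefore lies in a hypersurface of the block-diagonal data.

Remove this hypersurface from the base of the product of the coverings in Lemma 5(c). This does not change the monodromy group. We obtain $5^m$ branches for the full graph $G$, permuted by a group containing $\mathfrak A_5^m$. It remains to show that $\varphi$ gives distinct germs on them.

Suppose not. By Lemma 9, the germ does not depend on the sheet chosen in some quartet, say the first, which belongs to a district $D$. The irreducible set $\mathcal C\times X_2\times\dots\times X_m$ embeds in $R$ and contains a cusp of $D$, so it lies in $R_D$. Its generic points are simple of multiplicity three: the other blocks of the Hessian and its transverse part are nondegenerate at that cusp, and hence generically.

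By Lemma 5(c), we can choose such a point whose local branches are among our $5^m$ branches and differ only in the first quartet. Then $\varphi$ is single-valued there, contrary to Corollary 8. ∎

### 5.2 CLOSED FORMS, MODES AND FACTORIZATIONS

*Proof of Theorem 1.* By (5), (i) implies (ii) and (iii). If a parameter violates (i), it depends on some district. Theorem 3(a) with $m=1$ shows that $\operatorname{Gal}(\varphi)$ is not solvable, so (ii) fails.

Assume (iii), with $\varphi$ rational or real analytic. By Lemma 5(b) and (10), two of the local branches at any cusp are local maxima on a nonempty open set of positive definite $S$. The function $\varphi$ agrees on them almost everywhere in that set, so the two germs coincide. By Lemma 4(a), $\varphi$ is single-valued at every cusp. Proposition 6 gives $\partial\varphi/\partial\theta_D=0$ near $I$ for every $D$, and analyticity extends this to all of $\mathbf P(G)$. The range of each $\theta_D$ is convex, so (i) follows. ∎

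*Proof of Theorem 2.* The construction of $\tau$ in Proposition 6 provides a simple point of $R_D$ over every $\Sigma$ near $I$. Choose one at which $(\xi_1,\xi_2)$ are local coordinates. In these coordinates the Hessian is block-diagonal of corank one, so one block, say that of $\xi_2$, is nondegenerate. The likelihood equations for $\xi_2$ do not involve $\xi_1$, and they locally determine $\xi_2$ as a holomorphic function of $S$. Corollary 8 now applies to each entry of $\xi_2$. ∎

### 5.3 AUXILIARY EQUATIONS

*Proof of Theorem 3(b).* Choose a point $(I,M_r)$ on the arc of each quartet. By (10), the point $(I,M_1+\dots+M_m)$ has multiplicity $3^m$. Its local branches are indexed by $\{1,2,3\}^m$, and their monodromy group contains $\mathfrak S_3^m$ by Lemma 4(a). They are among the branches of Section 5.1, so $\varphi$ separates them.

We show that the group contains, for each $r$, a transposition of two branches differing only in index $r$. The conjugates of these transpositions under $\mathfrak S_3^m$ connect all $3^m$ branches, and so generate $\mathfrak S_{3^m}$. It suffices to treat $r=1$.

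In the labeling of quartet $r$, put $y_r=(I,M_r-\varepsilon E_{12})$ with $\varepsilon>0$ small. The quartet's Hessian is unchanged, while the squared term in (7) becomes $(a\beta_1+b\beta_2+\varepsilon\beta_1\beta_2)^2$. The resulting cubic term is nonzero on the kernel direction $(a,b)$. So $y_r$ has multiplicity two and is a fold.

Fix the first block of the data at $\pi(y_1)$, and let the other blocks range over unbranched values. Each $s\in\{1,2,3\}^{m-1}$ gives a fold of $\pi$, whose critical values form a smooth hypersurface germ $\Delta_s$. If these germs are distinct, a small loop around one of them gives the required transposition.

Suppose they are not distinct. By the identity theorem, equality of two germs persists as the other blocks move, so it is invariant under $\mathfrak S_3^{m-1}$. By Lemma 9, $\Delta_s$ is independent of the sheet in some quartet, say the second. Let $y\in X$ have the blocks $y_1$, $y_2$, and $(I,(1-\varepsilon)M_r)$ for $r\ge3$. This point has multiplicity four. When the second block of the data is perturbed, the two folds near $y$ have the same hypersurface of critical values. A small loop around it acts on the four local branches as a double transposition.

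We claim that $R$ is irreducible at $y$. Let $\det h=q_1q_2$ near $y$. The matrix $M$ of $y$ lies in the closure of $\mathcal O$, and $\rho(M)=1$ for the common class of the quartets. The map (12) is analytic on the nearby part of $\mathcal O$, which is convex. So one factor, say $q_1$, vanishes on its image, and by continuity on the image of its closure.

Now scale the first two blocks of $M$ by $t_1$ and $t_2$. For real $(t_1,t_2)$ near $(1,1)$ we have $\rho=\max(t_1,t_2)$. Thus $q_1$ vanishes on a segment of each of the lines $t_1=1$ and $t_2=1$. On the $(t_1,t_2)$-plane, $\det h$ is a unit times $(1-t_1)(1-t_2)$, and both factors divide $q_1$. Hence $q_2(y)\ne0$, which proves the claim.

The local hypersurface of critical values at $y$ is therefore irreducible. Small loops around it are mutually conjugate and generate the fundamental group of its complement in a ball. So the local monodromy group is generated by the conjugates, within that group, of one double transposition. It lies in the Klein four-group, hence is abelian, and hence has order two. This contradicts its transitivity on four branches.

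Finally put $d=3^m$. If $\varphi$ lay in a tower over $\mathbb C(S)$ whose steps are radical or of degree less than $d$, every nonabelian composition factor of $\operatorname{Gal}(\varphi)$ would be a subquotient of $\mathfrak S_{d-1}$. The simple group $\mathfrak A_d$ would be a subquotient of one of these factors, which its order forbids. ∎

## 6 EXAMPLE GRAPHS

*Variances.* The variance $\sigma_{jj}$ has a closed-form estimate exactly when neither $j$ nor any parent of $j$ lies in a district. In that case $\sigma_{jj}$ is a function of $\theta_0$, by transitivity of $\to$. Otherwise $\partial\sigma_{jj}/\partial\omega_{vv}=\{(I-B)^{-1}\}_{jv}^2$ is not identically zero for a district vertex $v$. For instance, join a fifth vertex to all vertices of a path quartet. Its regression on the other four is fitted by least squares, but its variance has no closed-form estimate.

*Chains.* For $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow p$ with $p\ge4$, the interior vertices form one district, all edges lie in one class, and $\theta_0=(\sigma_{11},\sigma_{pp})$. Every parameter that is not a function of these two variances has degree at least $5^{\lfloor p/4\rfloor}$. For $p\ge9$, any exact formula for its estimate needs a root of a polynomial of degree at least $3^{\lfloor(p+1)/5\rfloor}$.

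*Cycles.* For a chordless cycle of length at least four, $\theta_0$ is empty. No nonconstant parameter has a closed-form estimate.

*Sharpness.* A disjoint union of $m$ path quartets has exactly $5^m$ solutions for generic data. The bound in Theorem 3(a) is therefore attained.

## 7 CONCLUSION/EXTENSIONS

From a fixed starting value, finitely many regressions on variables or pseudo-variables produce rational functions of $S$. Suppose $S$ has a density, as it does for a normal sample of size at least $|V|$. By Theorem 1, such a computation almost surely misses the ML estimate of any given parameter that is not a function of $\theta_0$. The improvement proposed by Drton and Richardson (2003) thus ends with the factorization (5), and by Theorem 2 its district factors cannot be split birationally.

These bounds concern exact formulas and do not limit the speed of numerical approximation. We have also not determined the full Galois group. It remains open whether each district contributes the symmetric group on all its solutions. If it does, then $S$ and the estimate of any one nonconstant rational function of $\theta_D$ would determine all of $\hat\theta_D$ rationally.
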